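\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Sharing among Many:\\ Non-Additive Interference and Order-Optimal Inspections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator must decide which of $n$ commercial entrants may share a resource held by $m$ incumbents. Entrants have private values and can pay. Incumbents privately know how each entrant affects them and cannot make or receive payments. Bobbio et al.\ studied one incumbent and one entrant, and left open the case of many entrants with identity-dependent externalities. We determine the minimax regret of this problem, counting lost welfare and inspection costs, up to universal constant factors. If entrant $i$ has value at most $\bar u_i$ and can be inspected perfectly at cost $K_i$, the regret in the worst environment is of order
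\[
\inf_{\tau>0}\Big\{m\tau+\sum_{i=1}^n\min\{\bar u_i,\;K_i,\;\bar u_iK_i/\tau\}\Big\}.
\]
In a large symmetric market this is of order $\sqrt{mn\bar uK}$. The upper bound holds for every known interference model in which entry never helps an incumbent and excluded entrants have no effect. It is achieved by a prior-free, ex post truthful mechanism that draws its spot checks independently of the reports. The lower bound holds even for Bayesian mechanisms that inspect sequentially. With independent values and a known prior, the entrants can fund the inspections, and can do so ex post if their incentive and participation constraints are interim. Finally, for one incumbent with Lipschitz payoffs and Gaussian inspections priced linearly in precision, the optimal equilibrium regret grows as $n^{2/3}$, up to a logarithmic factor.
\end{abstract}

\noindent\textbf{Keywords:} Mechanism Design $\cdot$ Costly Inspection $\cdot$ Minimax Regret $\cdot$ Spectrum Sharing

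\section{Introduction}

A radio telescope seldom faces a single would-be neighbor. Many transmitters may seek access to its band, each with its own location, antenna and orbit. Their effects need not add up. One transmitter may be harmless while a clean channel remains, and ruinous once others have taken that channel. Past some level of interference the observation is lost, and further entry costs nothing. The same transmitters also reach other observatories, which disagree about whom to exclude.

Bobbio, Berry, Honig, Nguyen, Subramanian and Vohra~\cite{source} identify the frictions that keep a market from settling such conflicts. The incumbent cannot be paid or charged, its claims can be checked only at a cost, and that cost must be recovered from commercial users. They analyze one incumbent and one entrant. For many entrants whose harm depends on their identity, they anticipate a sequential inspection problem akin to Pandora's box~\cite{weitzman} and leave it open. They also ask about ex post budget balance, noisy inspection and the choice of precision.

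Behind these questions lies a practical one: can inspection replace money in a large market? A regulator that measures interference without consulting the incumbent can lose a constant amount per entrant. So can a regulator that consults the incumbent and never measures. We show that combining the two makes the loss per entrant vanish, however the entrants interact, and we find the best possible rate.

\subsection*{Contributions}

\paragraph{Model.} There are $m$ incumbents and $n$ entrants. An incumbent's payoff is an arbitrary known function of the admitted set and of its private information about the admitted entrants, provided that entry never raises it. The sets that may be admitted form an arbitrary downward-closed family. Entrant $i$ has a private value in $[0,\bar u_i]$, and inspecting it costs $K_i$. Regret is the welfare lost relative to the first best plus the cost of inspections.

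\paragraph{Minimax regret.} Define
\begin{equation}\label{eq:Lambda}
\ell_i(\tau)=\min\Big\{\bar u_i,\,K_i,\,\frac{\bar u_iK_i}{\tau}\Big\},\qquad
L(\tau)=\sum_{i=1}^n\ell_i(\tau),\qquad
\Lambda=\inf_{\tau>0}\{m\tau+L(\tau)\}.
\end{equation}
With perfect inspections, for every $m$, $\bar u$ and $K$, the minimax regret in the worst environment lies between $\Lambda/56$ and $4\Lambda$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For identical bounds and costs,
\[
\Lambda=\min\big\{n\bar u,\;nK,\;2\sqrt{mn\bar uK}\big\}.
\]
The lower bound uses only the direct extension of the payoff in~\cite{source}. It allows the regulator to know the prior and the entrants' values, to inspect sequentially, and to run a deficit. In the worst case, all of this together is worth at most a constant factor.

\paragraph{Mechanism.} The regulator maximizes reported welfare plus one randomly weighted logarithmic barrier for each incumbent, and spot-checks the entrants independently. Truthful bidding is dominant for entrants. Truthful reporting is an exact ex post equilibrium for incumbents, and is dominant when $m=1$. The only sanction is unwanted sharing.

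\paragraph{Financing.} With independent values and a known prior, the budget can be balanced exactly in expectation, using fees and rebates to entrants. For $n\ge2$ it can be balanced in every realization, with Bayesian incentives and interim participation for entrants. In a symmetric market with no feasibility constraints, the fraction of first-best welfare lost is $O(\sqrt{m/n})$ (Theorem~\ref{thm:budget}).

\paragraph{Noise.} Suppose there is one incumbent with Lipschitz payoffs, and inspections are Gaussian with a cost proportional to their precision. Then the optimal regret grows as $n^{2/3}$, up to a logarithmic factor (Theorems~\ref{thm:noise} and~\ref{thm:noiselower}). Here the incumbent may misreport, and the guarantee covers every best response.

\paragraph{Scope.} These are worst-case results. We do not compute the optimal mechanism for a given prior, and we make no claim about running time. Harm does not depend on the entrants' private values, so we extend the independent interference case of~\cite{source} and not its power interference case.

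\paragraph{Paper structure.} Section~\ref{sec:model} sets up the model and Section~\ref{sec:mech} presents the mechanisms. Section~\ref{sec:ineff} gives the lower bounds and Section~\ref{sec:concl} concludes. Proofs are in Appendices~\ref{app:prelim}--\ref{app:lower}.

\subsection{Related Work}

The closest papers are~\cite{source} and its predecessor~\cite{dyspan}. They build on the theory of costly verification~\cite{townsend,bdl}, which has been extended to collective decisions~\cite{ek} and, recently, to items of different qualities~\cite{huli}. In these models a type is a number and one inspection reveals it. Our incumbents have $n$-dimensional types, of which an inspection reveals one coordinate. Yu et al.~\cite{yu} treat non-additive interference to a passive sensor, but their sensor pays for quiet spectrum.

Glazer and Rubinstein~\cite{gr} and Carroll and Egorov~\cite{ce} study random checks of one coordinate of a report. The latter characterize when one check allows full learning, for a sender whose payoff is a given function of the belief he induces. Our incumbents' preferences over outcomes are private, and we ask how many checks are needed when preferences have almost no structure. Fotakis, Tzamos and Zampetakis~\cite{ftz} approximate welfare without money by verifying the entire types of a few agents. The number verified grows with the logarithm of the number of outcomes, which can be of order $n$ here. Dai, Blanchard and Jaillet~\cite{dbj} obtain low regret with few audits in the repeated allocation of one item with i.i.d.\ values. Linking decisions~\cite{js} avoids inspection, but requires independent copies of a problem with a known prior.

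Several of our ingredients have precedents. Making an insensitive rule exactly truthful through a small threat is an idea of Nissim, Smorodinsky and Tennenholtz~\cite{nst}, and Leung and Lui~\cite{ll} supply the threat by verification. Detection probabilities that depend on the lie are studied in~\cite{cesy,bk}. Our random weights and floors resemble objective perturbation~\cite{cms} and inverse sensitivity~\cite{ad} in differential privacy. Logarithmic objectives are used without money in~\cite{cgg}, and our welfare estimate is the usual duality gap of a barrier method~\cite{bv}. The passage from ex ante to ex post balance is a known construction~\cite{bn}. The new step is Lemma~\ref{lem:sens}. It shows that an incumbent's \emph{payoff} is insensitive to its report, without requiring this of the \emph{allocation}. This is why our bounds do not depend on the number of outcomes.

\section{Model}\label{sec:model}

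Let $N=\{1,\dots,n\}$ be the set of entrants. The regulator admits a set $S\in\F$, where $\F\subseteq2^N$ is nonempty and closed under taking subsets. For example, $\F$ may allow every set, at most one entrant, or the independent sets of a conflict graph. Entrant $i$ has quasilinear utility and a private value $u_i\in[0,\bar u_i]$ for admission, where $\bar u_i>0$ is known. For a vector $w$ we write $w(S)=\sum_{i\in S}w_i$.

Incumbent $j\in\{1,\dots,m\}$ has a private type $\alpha^j=(\alpha^j_i)_{i\in N}$. The coordinate $\alpha^j_i$ describes how entrant $i$ affects it. This may be a number or a richer object, such as a received power spectrum. The incumbent's payoff is $V_j(S,\alpha^j)\ge0$, for a known measurable function $V_j$ with two properties.
\begin{itemize}
\item[] \emph{Monotonicity:} if $S\subseteq S'$, then $V_j(S,\alpha^j)\ge V_j(S',\alpha^j)$.
\item[] \emph{Locality:} $V_j(S,\alpha^j)$ depends on the type only through $(\alpha^j_i)_{i\in S}$.
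\end{itemize}
By locality, the value of exclusive use $v_j=V_j(\emptyset,\alpha^j)$ is known. We call $(\F,V_1,\dots,V_m)$ an \emph{environment}. The leading example is \emph{aggregate interference}:
\begin{equation}\label{eq:agg}
\F=2^N,\qquad V_j(S,\alpha^j)=\max\{v_j-\alpha^j(S),\,0\},\qquad \alpha^j_i\ge0 .
\end{equation}
For $m=n=1$ this is the independent interference payoff of~\cite{source}. Shannon capacities, outage thresholds and the number of clean channels also satisfy both properties.

Inspecting entrant $i$ costs $K_i>0$ and reveals $(\alpha^1_i,\dots,\alpha^m_i)$. One may think of a test transmission that is measured at every incumbent's site. A mechanism collects messages, performs finitely many inspections, admits a set and charges the entrants. It may randomize and may inspect adaptively. Incumbents neither pay nor receive money. The regulator commits to the mechanism, and all agents maximize expected utility.

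A direct mechanism is \emph{truthful} if the following hold.
\begin{enumerate}
\item[(i)] For each entrant, bidding its value is a dominant strategy, and doing so gives it nonnegative utility in every realization.
\item[(ii)] For each incumbent, at every profile of types and bids, reporting its type is optimal when the other incumbents report theirs.
\end{enumerate}

Welfare is $W(S)=u(S)+\sum_jV_j(S,\alpha^j)$, and the first best is $W^{\mathrm{FB}}=\max_{S\in\F}W(S)$. The \emph{regret} at a type profile is
\[
W^{\mathrm{FB}}-\E[W(S)]+\E[\text{cost of inspections}].
\]
In~\cite{source} inspection costs enter only the budget constraint. We also count them as a loss. This strengthens our upper bounds, and our lower bounds refer to this net objective. The budget constraint is imposed in Section~\ref{sec:budget}.

The \emph{minimax regret} $\mathcal R(m,\bar u,K)$ is the supremum over environments, of the infimum over truthful mechanisms, of the supremum of regret over type profiles.

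\section{Properties of the Mechanisms}\label{sec:mech}

\subsection{Policy for Perfect Inspections}

Fix $\tau>0$. The regulator first refuses every entrant in $N_0=\{i:\ell_i(\tau)=\bar u_i\}$, since these are cheaper to exclude than to inspect. Let $N'=N\setminus N_0$ and $\F'=\{S\in\F:S\subseteq N'\}$. For a lottery $x$ over $\F'$, let $x_i$ be the probability that $i$ is admitted, and let $V_j(x,\cdot)$ be the expected payoff.

For a type $\beta$ of incumbent $j$ and $z\ge0$, define the \emph{floor}
\begin{equation}\label{eq:floor}
c_j(\beta,z)=\min_{S\in\F'}\ \max_{R\subseteq N':\ \bar u(R)\le z}V_j(S\setminus R,\beta).
\end{equation}
This is the payoff the incumbent could guarantee if it were allowed to veto entrants whose value bounds sum to at most $z$. For $c<v_j$, $\xi>0$ and $y\le v_j$, let
\[
\Psi^j_{c,\xi}(y)=y+\xi\ln(y-c),
\]
with value $-\infty$ if $y\le c$. For $c=v_j$, let $\Psi^j_{c,\xi}(v_j)=v_j$ and $\Psi^j_{c,\xi}(y)=-\infty$ for $y<v_j$.

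The \emph{barrier mechanism} collects bids $b_i\in[0,\bar u_i]$ and reports $\beta^j$, and proceeds as follows.
\begin{enumerate}
\item \emph{Inspection.} Inspect each $i\in N'$ independently with probability $1-e^{-4\bar u_i/\tau}$.
\item \emph{Sanction.} If some report is contradicted, inspect the rest of $N'$. Admit, free of charge, a set in $\F'$ that is worst for the lowest-numbered incumbent caught, and stop.\footnote{If $N'\in\F$, the regulator can admit $N'$ with no further inspection. Step 2 is never reached when reports are truthful.}
\item \emph{Allocation.} Otherwise draw independent exponential variables $Z_j,Z_j'$ with mean $\tau$ for each $j$. Put $c_j=c_j(\beta^j,Z_j)$ and $\xi_j=\tau+Z'_j$. Admit a set drawn from the lottery $x$ over $\F'$ that maximizes
\begin{equation}\label{eq:program}
\Gamma(x)=\sum_ib_ix_i+\sum_j\Psi^j_{c_j,\xi_j}\big(V_j(x,\beta^j)\big).
\end{equation}
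\item \emph{Fees.} Let $\Gamma_{-i}$ be $\Gamma$ with $b_i$ set to zero, and let $p_i=\max\Gamma_{-i}-\Gamma_{-i}(x)$. Entrant $i$ pays $p_i/x_i$ if admitted and nothing otherwise.
\end{enumerate}
The function $\Gamma$ is concave, upper semicontinuous, and finite at the lottery that admits nobody. Its maximizers therefore form a nonempty compact convex set. We select the one of least Euclidean norm.

\begin{theorem}\label{thm:upper}
In every environment and for every $\tau>0$, the barrier mechanism is truthful. Its regret is at most $3m\tau+4L(\tau)$ at every type profile.
\end{theorem}

To see why it is truthful, suppose an incumbent lies about a set $D$ of entrants, and let $d=\bar u(D)$. Excluding $D$ makes the lie irrelevant, hurts no incumbent, and costs the entrants at most $d$. So, for a given floor, the lie moves the optimal \emph{value} of~\eqref{eq:program} by at most $d$, however far it moves the optimal lottery.

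The derivative of that value with respect to $\xi_j$ is the logarithm of the incumbent's surplus over its floor. Averaging over $\xi_j$ turns the bound on the value into a bound on this surplus. The random floor then converts it into a bound on the surplus over the sanction, which the lie multiplies by at most $e^{4d/\tau}$. The lie escapes detection with probability exactly $e^{-4d/\tau}$.

\subsection{Paying for the Inspections}\label{sec:budget}

Suppose now that there is a known prior under which $u_1,\dots,u_n$ are independent of each other and of the incumbents' types. Let
\[
\Pi=\max_{S\in\F}\ \sum_{i\in S}\ \max_{p\ge0}\ p\Pr[u_i\ge p]
\]
be the revenue from posting prices to a fixed feasible set, and assume $\Pi>0$. Following~\cite{source}, the regulator may neither subsidize the mechanism nor keep a surplus. Unlike~\cite{source}, we let it return money to entrants.

\begin{theorem}\label{thm:budget}
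Fix $\tau>0$ and let $\rho=3m\tau+4L(\tau)$.
\begin{enumerate}
\item[(a)] There is a truthful mechanism whose expected net fees equal its expected inspection cost, and whose expected regret is at most $(2\rho/\Pi)\,\E[W^{\mathrm{FB}}]$.
\item[(b)] If $n\ge2$, its fees can be changed so that they sum to the inspection cost in every realization. The mechanism is then Bayesian incentive compatible and interim individually rational for entrants. Its regret and the incumbents' incentives are unchanged.
\end{enumerate}
\end{theorem}

For instance, let $\F=2^N$, and fix a common value distribution and a common inspection cost. Then $\Pi$ is proportional to $n$, and $\tau=\sqrt{n/m}$ gives $2\rho/\Pi=O(\sqrt{m/n})$.

\subsection{Policy for Noisy Inspections}\label{sec:noise}

In this subsection $m=1$, $\bar u_i=1$, types lie in a subset of $[0,1]^n$, and
\begin{equation}\label{eq:lip}
|V(S,\alpha)-V(S,\beta)|\le\|\alpha-\beta\|_1\quad\text{for all }S,\alpha,\beta.
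\end{equation}
Aggregate interference satisfies~\eqref{eq:lip}. The regulator chooses the precision $s>0$ of each inspection and pays $Ks$. It observes $\alpha_i$ plus independent Gaussian noise with mean zero and variance $1/s$. We assume $n\ge3$ and $n^{-2}\le K\le n/\ln^2n$.

An honest incumbent can now fail a test, so we use a graduated sanction. Set
\[
\varepsilon=(K\ln^2n/n)^{1/3},\qquad k=\lceil4\ln n/\varepsilon\rceil,\qquad\lambda=32\ln(2kn).
\]
The \emph{tolerance mechanism} collects a report $\beta$ and bids $b$ simultaneously.
\begin{enumerate}
\item Run $k$ independent trials. In each, draw $i\in N$ and $h\in[0,1]$ uniformly. If $h\ge\varepsilon$, inspect $i$ with precision $\lambda/h^2$, and raise an alarm if the reading differs from $\beta_i$ by more than $h/2$.
\item Let $Z$ be $8n/k$ times the number of alarms. Call $S\in\F$ \emph{admissible} if its reported welfare $b(S)+V(S,\beta)$ is within $Z$ of the maximum.
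\item Admit the admissible set with the largest $b(S)$, breaking ties in a fixed order. Each admitted entrant pays the infimum of the bids at which it would be admitted.
\end{enumerate}

\begin{theorem}\label{thm:noise}
In the tolerance mechanism, truthful bidding is dominant for entrants and gives them nonnegative utility. Fix any type $\alpha$ and any distribution of $u$, and let the entrants bid truthfully. For every report that gives the incumbent at least the expected payoff of reporting $\alpha$, the expected regret is $O\big(K^{1/3}(n\ln n)^{2/3}\big)$, with a universal constant.
\end{theorem}

The bound therefore holds in every Bayesian equilibrium in which entrants bid truthfully, under any prior. Such an equilibrium exists whenever the incumbent's type set is finite.

\section{Inefficiency and Qualitative Results}\label{sec:ineff}

\subsection{Inefficiency}

The three lower bounds in this subsection allow indirect mechanisms, sequential inspections and arbitrary subsidies.

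\begin{theorem}\label{thm:lower}
For every $m$, $\bar u$ and $K$, there are an aggregate interference environment, commonly known values $u_i\le\bar u_i$, and a finitely supported prior, independent across incumbents, with the following property. With perfect inspections, every Bayesian equilibrium of every mechanism has expected regret at least $\Lambda/56$.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this gives our main conclusion.

\begin{corollary}
With perfect inspections, $\Lambda/56\le\mathcal R(m,\bar u,K)\le4\Lambda$ for all $m$, $\bar u$ and $K$.
\end{corollary}

The difficulty in a large market is an incumbent that \emph{understates} harm. Excluding a few strong interferers is worthwhile only if the remaining entrants leave the incumbent enough value. The incumbent therefore wants to claim that they do. To check this claim, the regulator must sample entrants that it intends to admit. This motive is absent with a single entrant.

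The prior in Theorem~\ref{thm:lower} correlates the harms of different entrants. The square-root rate persists without this correlation.

\begin{proposition}\label{prop:iid}
Let $m=1$, $u_i=K_i=1$ and $n=4r^2+2r$ for an integer $r\ge1$. There are an aggregate interference environment and a prior with independent harms $\alpha_1,\dots,\alpha_n$ under which, with perfect inspections, every Bayesian equilibrium of every mechanism has expected regret $\Omega(\sqrt n)$.
\end{proposition}

Noise raises the exponent from $1/2$ to $2/3$, so Theorem~\ref{thm:noise} is tight up to its logarithmic factor.

\begin{theorem}\label{thm:noiselower}
In the setting of Section~\ref{sec:noise}, there are an aggregate interference environment, commonly known values, and a prior on two types under which every Bayesian equilibrium of every mechanism has expected regret at least $K^{1/3}n^{2/3}/9$.
\end{theorem}

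\subsection{What the Mechanism Cannot Do Without}

With one incumbent and $\bar u_i=K_i=1$, the barrier mechanism with $\tau=\sqrt n$ has regret at most $7\sqrt n$. It uses reports, inspections and randomization, and each of them is necessary.

\begin{proposition}\label{prop:needed}
Let $m=1$ and $\bar u_i=K_i=1$, with perfect inspections. In each of the following classes, the least achievable worst-case regret is $\Omega(n)$ in some aggregate interference environment: (a) mechanisms that ignore the incumbent's report; (b) truthful mechanisms that never inspect; (c) deterministic truthful mechanisms.
\end{proposition}

Part (a) covers every Pandora-type search that the regulator conducts on its own. Part (c) shows that deterministic policies, such as those proposed in~\cite{source} for one entrant, are far from optimal in the worst case with many.

\section{Conclusions \& Future Work}\label{sec:concl}

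\textbf{Inspection in large markets.} With a fixed number of incumbents, bounded values and costs, and perfect inspections, the loss per entrant from the absence of transfers is $O(n^{-1/2})$. No additivity, convexity or prior on harms is needed. In the worst case, aggregate interference is already as hard as any monotone local model, up to a constant factor.

\textbf{Whom to inspect.} The three terms of $\ell_i$ in~\eqref{eq:Lambda} correspond to three treatments of an entrant. It is refused, inspected with constant probability, or sampled at a rate proportional to its value bound. The choice does not depend on how harmful the entrant is said to be.

\subsection*{Future Work}

\paragraph{Noise with several incumbents.} We do not know whether the rate $n^{2/3}$ can be achieved with several incumbents, or with exact ex post truthfulness.

\paragraph{Power interference.} If harm depends on an entrant's private value, its bid carries information about the incumbents' payoffs. Our argument for the entrants' incentives then no longer applies.

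\paragraph{Computation.} The floors~\eqref{eq:floor} and the program~\eqref{eq:program} range over exponentially many sets. It would be useful to know when they can be approximated without losing truthfulness.

\appendix

\section{Appendix: Auxiliary Results}\label{app:prelim}

Fix an incumbent $j$, and drop the index $j$ from $V_j$, $v_j$, $c_j$ and $\Psi^j$. Let $\alpha,\beta$ be two of its types, and put
\[
D=\{i\in N':\alpha_i\ne\beta_i\},\qquad d=\bar u(D).
\]
For a lottery $x$ over $\F'$, let $x^D$ be the distribution of $S\setminus D$ when $S$ is drawn from $x$. It is feasible because $\F'$ is downward closed. Locality and monotonicity give
\begin{equation}\label{eq:repair}
V(x^D,\alpha)=V(x^D,\beta)\ge\max\{V(x,\alpha),V(x,\beta)\}.
\end{equation}
Expectations in this appendix are over $\xi$, where $\xi-\tau$ is exponential with mean $\tau$.

\begin{lemma}\label{lem:floor}
The floor $c(\alpha,z)$ is nondecreasing in $z$ and at most $v$, and $c(\alpha,0)=\min_{S\in\F'}V(S,\alpha)$. Moreover $c(\beta,z)\le c(\alpha,z+d)$ for all $z\ge0$.
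\end{lemma}

\begin{proof}
The first three claims follow from~\eqref{eq:floor}, monotonicity and $\bar u_i>0$. For the last, let $S\in\F'$ and $\bar u(R)\le z$. Then $\bar u(R\cup D)\le z+d$, and $V(S\setminus(R\cup D),\alpha)\ge V(S\setminus R,\beta)$ by~\eqref{eq:repair}. Maximize over $R$ and then minimize over $S$.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $s_1,s_2:[\tau,\infty)\to(0,\infty)$ be bounded and nondecreasing. Suppose that $\int_{t_0}^{t_1}\ln(s_1/s_2)\le\delta$ whenever $\tau\le t_0\le t_1$. Then $\E[s_1(\xi)]\le e^{\delta/\tau}\,\E[s_2(\xi)]$.
\end{lemma}

\begin{proof}
The function $g=\ln(s_1/s_2)$ is bounded. For $t_0\ge\tau$, Fubini's theorem gives
\[
\E[g(\xi)\mid\xi\ge t_0]=\frac1\tau\int_{t_0}^\infty g(t)e^{-(t-t_0)/\tau}dt
=\frac1{\tau^2}\int_{t_0}^\infty\Big(\int_{t_0}^{t_1}g\Big)e^{-(t_1-t_0)/\tau}dt_1\le\frac\delta\tau .
\]
Each nonempty set $\{s_1>y\}$ is a half-line, so $\E[g\,\mathbf 1\{s_1>y\}]\le(\delta/\tau)\Pr[s_1>y]$. Integrating over $y>0$ gives $\E[s_1g]\le(\delta/\tau)\E[s_1]$. By Jensen's inequality for the probability measure with density $s_1/\E[s_1]$,
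\[
\frac{\E[s_2]}{\E[s_1]}=\frac{\E[s_1e^{-g}]}{\E[s_1]}\ge\exp\Big(-\frac{\E[s_1g]}{\E[s_1]}\Big)\ge e^{-\delta/\tau}.\qedhere
\]
\end{proof}

Now fix the bids, and the reports, floors and weights of all other incumbents. Let $Q(x)$ be the sum of all terms of~\eqref{eq:program} except that of incumbent $j$. Excluding $D$ lowers no incumbent's reported payoff, each $\Psi$ is nondecreasing, and $b(D)\le d$. Hence
\begin{equation}\label{eq:Q}
Q(x^D)\ge Q(x)-d .
\end{equation}
We treat the floor of $j$ as a free parameter. Let $x(\gamma,c,\xi)$ be the selected maximizer of $Q(x)+\Psi_{c,\xi}(V(x,\gamma))$.

\begin{lemma}\label{lem:sens}
If $c\le c'<v$, then
\[
\E\big[V(x(\beta,c,\xi),\alpha)-c'\big]\le e^{3d/\tau}\;\E\big[V(x(\alpha,c',\xi),\alpha)-c'\big].
\]
\end{lemma}

\begin{proof}
For $\gamma\in\{\alpha,\beta\}$ and $\xi>0$, define
\[
F_\gamma(\xi)=\max_x\big\{Q(x)+\Psi_{c',\xi}(V(x,\gamma))\big\},\qquad
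s_\gamma(\xi)=V(x(\gamma,c',\xi),\gamma)-c'\in(0,v-c'].
\]
Take a maximizer $x$ for one of the two types and use $x^D$ for the other. By~\eqref{eq:repair} and~\eqref{eq:Q},
\begin{equation}\label{eq:value}
|F_\alpha(\xi)-F_\beta(\xi)|\le d .
\end{equation}

\emph{Step 1: the reported surplus.} The function $F_\gamma$ is finite and is a supremum of affine functions of $\xi$. It is therefore convex, and $\ln s_\gamma(\xi)$ is a subgradient at $\xi$. So $s_\gamma$ is nondecreasing and $\int_{t_0}^{t_1}\ln s_\gamma=F_\gamma(t_1)-F_\gamma(t_0)$. By~\eqref{eq:value}, $\int_{t_0}^{t_1}\ln(s_\beta/s_\alpha)\le2d$. Lemma~\ref{lem:avg} yields
\begin{equation}\label{eq:step1}
\E[s_\beta(\xi)]\le e^{2d/\tau}\,\E[s_\alpha(\xi)].
\end{equation}

\emph{Step 2: raising the floor.} Fix $\xi\ge\tau$. Let $x=x(\beta,c,\xi)$ and $x'=x(\beta,c',\xi)$, with reported payoffs $y=V(x,\beta)$ and $y'=V(x',\beta)$. We claim that $Q(x)\ge Q(x')$. This is trivial if $c=c'$, so let $c<c'$. If $y>y'$, adding the optimality inequalities for $x$ and $x'$ gives
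\[
\frac{y-c}{y'-c}\ge\frac{y-c'}{y'-c'},
\]
which is false for $c<c'<y'<y$. Thus $y\le y'$. The optimality of $x$ now gives
\[
Q(x)-Q(x')\ge\Psi_{c,\xi}(y')-\Psi_{c,\xi}(y)\ge0 .
\]

\emph{Step 3: the true surplus.} Let $\hat y=V(x,\alpha)$. We claim that
\begin{equation}\label{eq:step3}
\hat y-c'\le e^{d/\tau}(y'-c')=e^{d/\tau}s_\beta(\xi).
\end{equation}
This is clear if $\hat y\le y'$. Otherwise, Step 2 and~\eqref{eq:value} give
\[
Q(x')+\Psi_{c',\xi}(\hat y)\le Q(x)+\Psi_{c',\xi}(\hat y)\le F_\alpha(\xi)\le F_\beta(\xi)+d=Q(x')+\Psi_{c',\xi}(y')+d .
\]
Since $Q(x')$ is finite and $\hat y>y'$, it follows that $\xi\ln\frac{\hat y-c'}{y'-c'}\le d$. As $\xi\ge\tau$, this proves~\eqref{eq:step3}. Taking expectations in~\eqref{eq:step3} and applying~\eqref{eq:step1} proves the lemma.
\end{proof}

\section{Appendix: Analysis of the Mechanisms}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

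\paragraph{Incumbents.} Let incumbent $j$ have type $\alpha$ and report $\beta$, and let the other incumbents be truthful. Fix the bids and the draws $Z_k,Z'_k$ for $k\ne j$, and keep the notation of Appendix~\ref{app:prelim}. The sanction gives $j$ the payoff $\underline V=c(\alpha,0)$. For $z\ge0$, define
\[
A(z)=\E_\xi\big[V(x(\beta,c(\beta,z),\xi),\alpha)\big]-\underline V,\qquad
B(z)=\E_\xi\big[V(x(\alpha,c(\alpha,z),\xi),\alpha)\big]-\underline V.
\]
Both are nonnegative. We claim that $A(z)\le e^{3d/\tau}B(z+d)$.

Put $c'=c(\alpha,z+d)$. By Lemma~\ref{lem:floor}, $c'\ge c(\beta,z)$ and $c'\ge\underline V$. If $c'=v$, the truthful report receives the payoff $v$ at this floor, so $B(z+d)=v-\underline V\ge A(z)$. If $c'<v$, Lemma~\ref{lem:sens} gives
\[
A(z)-(c'-\underline V)\le e^{3d/\tau}\big(B(z+d)-(c'-\underline V)\big),
\]
and the claim follows because $c'-\underline V\ge0$.

Since $Z_j$ is exponential with mean $\tau$ and $B\ge0$, we have $\E[B(Z_j+d)]\le e^{d/\tau}\E[B(Z_j)]$. Therefore $\E[A(Z_j)]\le e^{4d/\tau}\E[B(Z_j)]$. The report $\beta$ passes the inspection with probability $\prod_{i\in D}e^{-4\bar u_i/\tau}=e^{-4d/\tau}$, independently of all other draws. Its expected payoff is thus
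\[
\underline V+e^{-4d/\tau}\,\E[A(Z_j)]\le\underline V+\E[B(Z_j)].
\]
The right-hand side is the payoff from reporting truthfully.

\paragraph{Entrants.} The inspections, the sanction, the floors and the weights do not depend on the bids, so we may condition on them. If the sanction applies, bids are irrelevant and nobody pays. Otherwise $p_i$ is a Clarke payment~\cite{clarke}. We have $0\le p_i\le b_ix_i$, because $\max\Gamma_{-i}\le\max\Gamma=\Gamma_{-i}(x)+b_ix_i$. So an admitted entrant pays at most its bid, and the expected payment is $p_i$. The entrant's expected utility is $u_ix_i+\Gamma_{-i}(x)-\max\Gamma_{-i}$. When $b_i=u_i$, the mechanism chooses $x$ to maximize exactly this expression.

\paragraph{Regret.} Let everyone be truthful, and fix the draws. Let $S^*$ be a first-best set and $S'=S^*\setminus N_0$. By~\eqref{eq:floor}, each incumbent $j$ has a set $R_j$ with $\bar u(R_j)\le Z_j$ and $V_j(S'\setminus R_j,\alpha^j)\ge c_j$. Let $S^\circ=S'\setminus\bigcup_jR_j$. By monotonicity,
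\[
V_j(S^\circ,\alpha^j)\ge c_j\ \text{ for all }j,\qquad W(S^\circ)\ge W^{\mathrm{FB}}-\bar u(N_0)-\sum_jZ_j .
\]
Let $x$ be the chosen lottery, with expected welfare $W(x)$. For $\theta\in(0,1)$, consider the lottery that selects $S^\circ$ with probability $\theta$ and follows $x$ otherwise. An incumbent with $c_j=v_j$ still receives $v_j$. For every other incumbent, the surplus over $c_j$ is at least $1-\theta$ times its surplus under $x$. The optimality of $x$ therefore implies
\[
\theta\big(W(S^\circ)-W(x)\big)+\ln(1-\theta)\sum_j\xi_j\le0 .
\]
Dividing by $\theta$ and letting $\theta\to0$ gives $W(x)\ge W(S^\circ)-\sum_j\xi_j$. Since $\E[Z_j+\xi_j]=3\tau$, the expected welfare loss is at most $3m\tau+\sum_{i\in N_0}\ell_i(\tau)$.

For $i\in N'$ we have $\ell_i(\tau)=\min\{K_i,\bar u_iK_i/\tau\}$. The expected cost of inspecting $i$ is thus at most $K_i\min\{1,4\bar u_i/\tau\}\le4\ell_i(\tau)$. Adding these costs to the welfare loss completes the proof. \qed

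\subsection{Proof of Theorem~\ref{thm:budget}}

(a) Let $C\le\rho$ be the expected cost of Step 1 of the barrier mechanism, and let $\theta=C/(C+\Pi)$. With probability $\theta$, post the prices that attain $\Pi$ and inspect nobody. Otherwise run the barrier mechanism. The first branch ignores the incumbents' reports, so the mixture is truthful.

Fees are nonnegative in both branches. Expected revenue is therefore at least $\theta\Pi=(1-\theta)C$, which is the expected inspection cost. Let $\Sigma$ be realized revenue minus realized inspection cost, so that $\bar\Sigma=\E[\Sigma]\ge0$. Paying each entrant the constant $\bar\Sigma/n$ balances the budget in expectation and preserves truthfulness.

Welfare in the first branch is nonnegative, so the expected regret is at most $\theta\,\E[W^{\mathrm{FB}}]+\rho$. Finally, $\theta\le\rho/\Pi$, and $\E[W^{\mathrm{FB}}]\ge\Pi$ because $\E[u_i]\ge p\Pr[u_i\ge p]$ for all $p$.

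(b) Let $P_i$ be the realized fee of entrant $i$ before the rebate. Let $H_i(b_i)$ be the expectation of $\Sigma-\bar\Sigma$ when $i$ bids $b_i$ and everyone else is truthful. Then $\E[H_i(u_i)]=0$. With indices modulo $n$, charge
\[
P_i'=P_i-\frac1n\big(\Sigma-H_i(b_i)+H_{i+1}(b_{i+1})\big).
\]
These fees sum to $\sum_iP_i-\Sigma$, which is the realized inspection cost. By independence, for every value and bid of entrant $i$, its interim expected fee falls by the constant $\bar\Sigma/n\ge0$. Bayesian incentive compatibility and interim individual rationality follow. The allocation and the inspections are unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}

\paragraph{Entrants.} The tolerance $Z$ does not depend on the bids, so fix it. Suppose $S\ni i$ is chosen and $b_i$ rises by $\delta>0$. The maximum reported welfare rises by an amount in $[0,\delta]$. So $S$ remains admissible, and every admissible set that omits $i$ was admissible before. Such a set now has a strictly smaller total bid than $S$. Hence $i$ is still admitted. Admission is thus monotone in the bid, and threshold payments give both claims about entrants.

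\paragraph{Cost.} Our assumptions give $1/n\le\varepsilon\le1$, so $k=O(\ln n/\varepsilon)$ and $\lambda=O(\ln n)$. The expected inspection cost is
\[
Kk\int_\varepsilon^1\frac{\lambda}{h^2}\,dh=O\Big(\frac{K\ln^2n}{\varepsilon^2}\Big)=O(n\varepsilon).
\]
Since $n\varepsilon=K^{1/3}(n\ln n)^{2/3}\ge1$, it remains to bound the welfare loss by $O(n\varepsilon+1)$.

\paragraph{Alarms.} Let the report be $\beta$, and put $d=\|\alpha-\beta\|_1$. Given $i$ and $h\ge\varepsilon$, the noise exceeds $h/4$ in absolute value with probability at most $\eta=2e^{-\lambda/32}=1/(kn)\le1/3$. When it does not, $|\alpha_i-\beta_i|\ge h$ forces an alarm, and an alarm forces $|\alpha_i-\beta_i|>h/4$. The probability $\pi$ of an alarm in one trial therefore satisfies
\begin{equation}\label{eq:alarm}
(1-\eta)(d/n-\varepsilon)\le\pi\le4d/n+\eta .
\end{equation}

\paragraph{Small lies.} Suppose $d<4n\varepsilon$. By~\eqref{eq:lip}, an admissible set loses at most $Z+2d$ of true welfare. By~\eqref{eq:alarm}, $\E[Z]=8n\pi\le32d+8$. The expected loss is at most $136n\varepsilon+8$.

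\paragraph{Large lies.} Suppose $d\ge4n\varepsilon$. Let $S^*=S^*(u)$ be the set chosen under the report $\alpha$ when $Z=0$. It is a first-best set.

By~\eqref{eq:alarm}, $\pi\ge d/(2n)\ge2\varepsilon$. By the Chernoff bound, there are at least $k\pi/2$ alarms except with probability $e^{-k\pi/8}\le1/n$. With that many alarms, $Z\ge2d$. Then $S^*$ is admissible by~\eqref{eq:lip}, so the chosen set $S$ satisfies $u(S)\ge u(S^*)$. As $u(S^*)\le n$, we obtain
\[
\E[u(S)]\ge\E[u(S^*)]-1 .
\]
Under the truthful report, the probability of any alarm is at most $k\eta=1/n$. If there is none, the incumbent receives $V(S^*,\alpha)$. If there is one, it receives at least $V(S^*,\alpha)-Z-n\ge V(S^*,\alpha)-9n$. The report $\beta$ is at least as good as the truthful one by hypothesis, so
\[
\E[V(S,\alpha)]\ge\E[V(S^*,\alpha)]-9 .
\]
Adding the two displays, the expected welfare loss is at most $10$. \qed

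\section{Appendix: Lower Bounds}\label{app:lower}

The next lemma concerns perfect inspections, known values and independent incumbents.

\begin{lemma}\label{lem:mimic}
Fix a mechanism and a strategy profile, and let the types $\alpha,\beta$ of incumbent $j$ agree outside $D$. When $j$ has type $\beta$, suppose that all entrants in a set $B$ are excluded with probability $a$, and that entrant $i$ is inspected with probability $q_i$. If type $\alpha$ follows the strategy of type $\beta$, all of $B$ is excluded with probability at least $a-q(D)$.
\end{lemma}

\begin{proof}
Couple the two runs, using the same randomness and the same types for the other agents. They coincide unless the run with type $\beta$ inspects a member of $D$. This has probability at most $q(D)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The function $L$ is positive, bounded, continuous and nonincreasing. So there is $\tau>0$ with $L(\tau)=6m\tau$, and then $\Lambda\le7m\tau$. It suffices to force an expected regret of $m\tau/8$. Write $\ell_i=\ell_i(\tau)$. Call entrant $i$ \emph{large} if $\min\{\bar u_i,K_i\}\ge\tau$, and \emph{small} otherwise.

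We assign disjoint groups of entrants to the incumbents. An incumbent suffers no harm from entrants outside its group, and unassigned entrants have value zero. Welfare is then additive across groups. Regret is at least the sum over groups of the welfare loss and the inspection cost within the group.

\paragraph{Case 1: the large entrants have $\sum\ell_i\ge m\tau$.} A large entrant has $\ell_i=\min\{\bar u_i,K_i\}\ge\tau$. Take $m$ of them, or all of them if there are fewer. Their $\ell_i$ sum to at least $m\tau$. Assign each to its own incumbent. Set $u_i=\ell_i$ and $v_j=3\ell_i/2$, and let the harm be $3\ell_i/2$ or $\ell_i/2$ with equal probability.

Admission at the high harm loses $\ell_i/2$, and so does exclusion at the low harm. Let $a$ and $q$ be the probabilities of exclusion and inspection at the high harm. The low type strictly prefers exclusion. By Lemma~\ref{lem:mimic}, it must obtain exclusion in equilibrium with probability at least $a-q$. The expected regret of the group is at least
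\[
\frac12\Big(\frac{\ell_i}2(1-a)+K_iq\Big)+\frac12\cdot\frac{\ell_i}2(a-q)\ge\frac{\ell_i}4 .
\]
The total is at least $m\tau/4$.

\paragraph{Case 2: the small entrants have $\sum\ell_i\ge5m\tau$.} For a small entrant put $w_i=\min\{\bar u_i,\tau\}$ and $\pi_i=\min\{1,K_i/\tau\}$. Then $\ell_i=w_i\pi_i<\tau$. We can therefore choose, greedily and disjointly for each incumbent, a \emph{block} $B$ with $\tau\le\ell(B)<2\tau$ and a \emph{pool} $P$ with $2\tau\le\ell(P)<3\tau$. Fix one incumbent.

There is a random set $D\subseteq P$ such that
\begin{equation}\label{eq:round}
\Pr[i\in D]\le\pi_i\ \text{ for all }i\in P,\qquad w(D)\ge\tau\ \text{ always}.
\end{equation}
To construct it, write $(\pi_i)_{i\in P}$ as the mean of a random vertex of the polytope $\{y\in[0,1]^P:\sum_iw_iy_i=\ell(P)\}$. Let $D$ be the set of coordinates equal to one. A vertex has at most one fractional coordinate, so $w(D)\ge\ell(P)-\tau\ge\tau$.

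Set $v_j=3\tau/2$. Each block entrant causes the known harm $v_j$. Give the block values with $u(B)=\tau$, which is possible because $\bar u(B)\ge\ell(B)\ge\tau$. Give each pool entrant the value $u_i=w_i$. With probability $1/4$ the incumbent is \emph{clean}: all pool harms are zero. With probability $3/4$ it is \emph{exposed}: we draw $D$ and set $\alpha_i=\tau w_i/w(D)\le u_i$ on $D$, and $\alpha_i=0$ on $P\setminus D$.

Let $T$ be the set of excluded members of the group, and let $V$ be the incumbent's payoff. Relative to admitting the whole group, the group's welfare is $V-u(T)$. Also $V=0$ unless $B\subseteq T$.
\begin{itemize}
\item For the clean type, $T=B$ gives welfare $\tau/2$. So every outcome with $B\not\subseteq T$ loses at least $\tau/2$.
\item For an exposed type, $B\subseteq T$ gives $V=\tau/2+\alpha(T\cap P)\in[\tau/2,3\tau/2]$ and $V-u(T)\le-\tau/2$. So every outcome loses at least $V/3$.
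\end{itemize}

For the clean type, let $a=\Pr[B\subseteq T]$ and let $q_i$ be the inspection probabilities. By Lemma~\ref{lem:mimic}, the exposed type with set $D$ has equilibrium payoff at least $(\tau/2)(a-q(D))$. Average over $D$, using~\eqref{eq:round} and $\tau\pi_i\le K_i$. The expected loss at the exposed types is at least $\frac16(\tau a-\sum_{i\in P}K_iq_i)$. The expected regret of the group is therefore at least
\[
\frac14\Big(\frac\tau2(1-a)+\sum_{i\in P}K_iq_i\Big)+\frac34\cdot\frac16\Big(\tau a-\sum_{i\in P}K_iq_i\Big)\ge\frac\tau8 .
\]
Summing over the $m$ groups gives $m\tau/8$. Since $L(\tau)=6m\tau$, one of the two cases applies. \qed

\subsection{Proof of Proposition~\ref{prop:iid}}

Let $v=r^2+2r$. A block $B$ of $2r$ entrants causes the known harm $v$ each. The other $4r^2$ entrants form a pool, with independent harms uniform on $\{0,1/2\}$. The \emph{level} of a type is its number of harmful pool entrants. As above, welfare relative to admitting everyone is $V-u(T)$.

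Let $\beta$ have level $h\in[2r^2-2r,\,2r^2-r]$. Excluding only $B$ gives welfare $r^2-h/2\ge r/2$. At this type, let $a$ be the probability that all of $B$ is excluded, and let $\bar q$ be the expected number of inspections. The regret at $\beta$ is at least $(r/2)(1-a)+\bar q$.

Obtain $\alpha$ from $\beta$ by making $3r$ uniformly chosen harmless pool entrants harmful. Each entrant is chosen with probability at most $3/(2r)$. The level of $\alpha$ lies in $[2r^2+r,\,2r^2+2r]$. If all of $B$ and exactly $e$ harmful pool entrants are excluded, then
\[
r\le V\le(3r+e)/2,\qquad V-u(T)\le-(r+e)/2 .
\]
So every outcome loses at least $V/3$ at $\alpha$. By Lemma~\ref{lem:mimic}, the regret at $\alpha$ is on average at least $(r/3)\big(a-3\bar q/(2r)\big)$. The regret at $\beta$ and the average regret at $\alpha$ thus sum to at least $r/3$.

If $\beta$ is uniform on level $h$, then $\alpha$ is uniform on level $h+3r$. There are $r+1$ disjoint pairs of such levels. By Stirling's formula, every level within $2r$ of the mean $2r^2$ has probability $\Omega(1/r)$. Regret is nonnegative at every type, so its expectation is $\Omega(r)=\Omega(\sqrt n)$. \qed

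\subsection{Proof of Theorem~\ref{thm:noiselower}}

Let $v=n$, $u_i=1/2$ and $\delta=\frac14(K/n)^{1/3}\le\frac14$. With equal probability, all harms equal $\frac12+\delta$ or all equal $\frac12-\delta$. Let $a^+$ and $a^-$ be the expected fractions of entrants excluded at the two types. Let $s$ be the expected total precision purchased at the high type. We may assume $s<\infty$.

Suppose the low type follows the high type's strategy. An inspection of precision $s'$ contributes $2\delta^2s'$ to the Kullback--Leibler divergence between the two transcripts. By the chain rule, the divergence of the high type's transcript from the low type's is $2\delta^2s$. By Pinsker's inequality, their total variation distance is at most $\delta\sqrt s$.

The low type's payoff is linear and strictly increasing in the fraction excluded. In equilibrium, therefore, $a^-\ge a^+-\delta\sqrt s$. The expected regret is at least
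\[
\frac12\big(n\delta(1-a^+)+Ks+n\delta a^-\big)\ge\frac12\big(n\delta-n\delta^2\sqrt s+Ks\big)\ge\frac{n\delta}2\Big(1-\frac{n\delta^3}{4K}\Big)\ge\frac{K^{1/3}n^{2/3}}9,
\]
where the middle step minimizes over $s$. \qed

\subsection{Proof of Proposition~\ref{prop:needed}}

(a) Let $v=2n$ and $u_i=1$, and let the harms be independent and uniform on $\{0,2\}$. An inspected entrant costs $1$. Given the transcript, the harm of an uninspected entrant is still uniform, so either decision about it loses $1/2$ in expectation. The expected regret is at least $n/2$.

(b) The regret of such a mechanism does not depend on the inspection costs. Apply Theorem~\ref{thm:lower} with $K_i=n$, for which $\Lambda=n$.

(c) Let $r=\lfloor n/3\rfloor$ and $v=3r/2$. Take a block of $r$ entrants with harm $v$ each and a pool of $2r$ entrants, all of value one. Any other entrant has value and harm zero. Consider the type with no pool harm. If its regret is below $r/2$, the mechanism excludes the whole block and inspects fewer than $r$ entrants.

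Now give harm one to $r$ uninspected pool entrants. By imitating the first type, this new type obtains a payoff of at least $r/2$. Its truthful report must then also give it a positive payoff, so the whole block is excluded. As in Case 2 of the proof of Theorem~\ref{thm:lower}, this loses at least $r/2$. \qed

\end{document}
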